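# Topological derivatives on surfaces of low regularity: the square Dini condition is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gangl and Sturm computed the topological derivative of a two-material problem on a smooth closed hypersurface $M\subset\mathbf R^d$. We determine how far the smoothness of $M$ can be lowered, for $d\ge3$ and tracking costs with $C^1$ targets. Let the normal of $M$ have a concave modulus of continuity $\sigma$. The derivative exists at every point outside the closure of the design, for all such surfaces and all data, if and only if $\int_0^1\sigma(r)^2\,dr/r<\infty$. If the integral diverges, every smooth hypersurface has arbitrarily small $C^{1,\sigma}$ perturbations on which, for non-degenerate data, the derivative fails to exist on a set of Hausdorff dimension $d-1$. For $d\ge4$ the difference quotients on this set cluster at every real number. For $d=3$, an $L_2$ cost and circular inclusions, their cluster set is exactly a half-line.

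## 1 Introduction

The topological derivative describes the first order change of a cost when a small inclusion is inserted into a design; see [14, 11] for the general theory and [2] for perturbations of material coefficients. Level set methods such as [3] use its sign to decide where material should be placed.

Gangl and Sturm [6] derived it for an equation on a smooth closed hypersurface, assuming that the state and the adjoint state are $C^1$ near the inclusion. Their formula contains no curvature, so one may ask whether it holds on every $C^1$ surface. We show that it does not, and we find the exact threshold.

The closest earlier results concern Euclidean domains.

- Wachsmuth [16] proved that the topological derivative exists almost everywhere for bounded measurable coefficients. This gives no further information about the exceptional set.
- Solutions are $C^1$ when the coefficients are Dini continuous; see [9]. Applied in a fixed chart, this covers surfaces with a Dini continuous normal.
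- Jin, Maz'ya and Van Schaftingen [8] found continuous coefficients for which the gradient of a solution is unbounded at a point.
- Maz'ya and McOwen [10] showed that a linear dynamical system governs the gradient at a single point, if the *coefficients* are square Dini continuous there.

On a hypersurface the coefficients cannot be chosen freely. They are generated by one height function and depend quadratically on its slope. This quadratic dependence is familiar from surface finite elements [5] and from Toro's criterion for bi-Lipschitz parametrisations [15]. Together with a Campanato iteration it gives the positive half of our result.

Our main contribution is the negative half. We determine all matrices that a height function can produce, to leading order, in the system of [10]. We then steer this system simultaneously at all points of a set of full dimension. In terms of the modulus $\sigma$ of the normal, the hypothesis of [10] corresponds to $\int_0^1\sigma^4\,dr/r<\infty$. We do not need it.

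Let $n=d-1\ge2$, let $M\subset\mathbf R^d$ be a compact connected $C^1$ hypersurface without boundary, and let $\Omega\subset M$ be open. As in [6], the state $u=u(\Omega)\in H^1(M)$ solves
$$
\int_M\beta_\Omega\nabla^Mu\cdot\nabla^Mv+\gamma_\Omega uv\,dx=\int_Mf_\Omega v\,dx\qquad\text{for all }v\in H^1(M),\tag{1.1}
$$
and the cost is
$$
\mathcal J(\Omega)=\alpha_1\int_M|u-u_d|^2\,dx+\alpha_2\int_M|\nabla^M(u-u_d)|^2\,dx .
$$
The coefficients equal $\beta_1,\gamma_1,f_1$ in $\Omega$ and $\beta_2,\gamma_2,f_2$ elsewhere. The *data* are $\beta_i,\gamma_i>0$, $f_i\in\mathbf R$, $\alpha_i\ge0$ and $u_d\in C^1(\mathbf R^d)$. For inclusions $\omega_\varepsilon$ shrinking to $q\in M\setminus\overline\Omega$ we study
$$
D_\varepsilon(q):=\frac{\mathcal J(\Omega\cup\omega_\varepsilon)-\mathcal J(\Omega)}{|\omega_\varepsilon|}.
$$
Its cluster values as $\varepsilon\searrow0$ form a closed set $\mathcal D(q)\subset[-\infty,\infty]$. The topological derivative $d\mathcal J(\Omega)(q)$ exists when $\mathcal D(q)$ is a single real number. Points of $\Omega$ are treated by exchanging the materials. The threshold will be
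$$
\int_0^1\frac{\sigma(r)^2}{r}\,dr<\infty.\tag{1.2}
$$
For example, $\sigma(r)=(\log1/r)^{-s}$ near zero satisfies (1.2) exactly when $s>1/2$, whereas the Dini condition requires $s>1$.

**Structure of the paper.** Section 2 describes the inclusions and proves two local lemmas. Section 3 states and proves the main results. Section 4 applies them to the sphere, to smooth surfaces and to typical $C^1$ surfaces.

### Notation and definitions

A *modulus* is a continuous, concave, non-decreasing function $\sigma$ on $[0,\infty)$ that vanishes exactly at $0$. We call $M$ of class $C^{1,\sigma}$ if its unit normal satisfies $|\nu(x)-\nu(y)|\le C\sigma(|x-y|)$.

Balls in $\mathbf R^n$ are denoted by $B_r(z)$, and $B_r=B_r(0)$. We write $\langle g\rangle_U$ for the mean of $g$ over $U$, and $\|g\|_r:=\langle|g|^2\rangle_{B_r}^{1/2}$. We abbreviate $[\beta]=\beta_1-\beta_2$, and likewise $[\gamma]$ and $[f]$.

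The Beppo-Levi space $\dot{BL}(\mathbf R^n)$ consists of the $H^1_{\rm loc}$ functions with gradient in $L_2$, modulo constants. Test functions are dense in it [13]. Finally,
$$
G_2:=\{\lambda O:\lambda>0,\ O\in SO(2)\},\qquad G_n:=\{T\in\mathbf R^{n\times n}:\det T>0\}\quad(n\ge3).
$$
These groups are connected. Their Lie algebras are denoted by $\mathfrak g_n$.

## 2 Preliminaries for PDEs posed on $C^1$ surfaces

### 2.1 Singular perturbation

After a rigid motion, $q=0$, $T_qM=\mathbf R^n$, and $M$ is locally the graph of a $C^1$ function $h$ with $h(0)=0$ and $\nabla h(0)=0$. We identify functions and sets on $M$ with their representatives in this *tangent chart*. The Dirichlet form has the coefficient matrix
$$
I+E:=\sqrt{1+|\nabla h|^2}\,(I+\nabla h\otimes\nabla h)^{-1},
$$
and Taylor expansion gives
$$
E=H(\nabla h)+O(|\nabla h|^4),\qquad H(g):=\tfrac12|g|^2I-g\otimes g.\tag{2.1}
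$$
The surface gradient and the chart gradient satisfy
$$
|\nabla^Mv-(\nabla v,0)|\le C|\nabla h||\nabla v|.\tag{2.2}
$$

**Definition 2.1.** Let $\omega\subset\mathbf R^n$ be a bounded domain containing $0$. Open sets $\omega_\varepsilon\subset M$ are *inclusions of shape $\omega$ at $q$* if, in the tangent chart, the sets $\varepsilon^{-1}\omega_\varepsilon$ lie in a fixed ball $B_\Lambda$ and their indicator functions converge in $L_1$ to that of $\omega$.

This covers the inclusions of [6], defined by the exponential map or a $C^1$ retraction. It also covers intrinsic and extrinsic balls on any $C^1$ surface.

Let $\beta_\omega$ equal $\beta_1$ in $\omega$ and $\beta_2$ elsewhere. For $\xi\in\mathbf R^n$ let $K_\xi\in\dot{BL}(\mathbf R^n)$ solve
$$
\int_{\mathbf R^n}\beta_\omega\nabla K_\xi\cdot\nabla\varphi\,dx=-[\beta]\int_\omega\xi\cdot\nabla\varphi\,dx\qquad\text{for all }\varphi\in\dot{BL}(\mathbf R^n).\tag{2.3}
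$$
Define
$$
P\xi:=[\beta]\big(\xi+\langle\nabla K_\xi\rangle_\omega\big),\qquad
\mathcal Q(\xi,\zeta):=P\xi\cdot\zeta+\frac{\alpha_2}{|\omega|}\int_{\mathbf R^n}|\nabla K_\xi|^2\,dx .
$$
Equation (2.3) gives
$$
P\xi\cdot\zeta=[\beta]\,\xi\cdot\zeta-\frac1{|\omega|}\int\beta_\omega\nabla K_\xi\cdot\nabla K_\zeta,
\qquad
\frac1{|\omega|}\int\beta_\omega|\nabla K_\xi|^2\le\frac{[\beta]^2}{\beta_1}|\xi|^2 .
$$
Hence $P$ is symmetric. If $\beta_1\ne\beta_2$, it is definite with the sign of $[\beta]$. For a ball it is a multiple of $I$.

### 2.2 Local estimates

Let $u_0=u(\Omega)$, and let $\mathfrak a_0$ be the bilinear form in (1.1). The adjoint state $p_0$ solves
$$
\mathfrak a_0(p_0,v)=-2\alpha_1\int_M(u_0-u_d)v-2\alpha_2\int_M\nabla^M(u_0-u_d)\cdot\nabla^Mv\qquad\text{for all }v\in H^1(M).
$$
Put $\kappa:=2\alpha_2/\beta_2$ and $\hat p:=p_0-\kappa u_d$, so that $\hat p=p_0$ for the $L_2$ cost. In $M\setminus\overline\Omega$ the functions $u_0$ and $y=\hat p+\kappa u_0$ satisfy
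$$
-\beta_2\Delta_Mu_0+\gamma_2u_0=f_2,\qquad-\beta_2\Delta_My+\gamma_2y=(\kappa\gamma_2-2\alpha_1)(u_0-u_d).
$$
By the De Giorgi–Nash–Moser estimates [7, Ch. 8], both are locally bounded and Hölder continuous, with bounds that do not involve the modulus of continuity of the metric. Therefore, in a small tangent chart, $v=u_0$ and $v=\hat p$ solve an equation
$$
-\operatorname{div}\big((I+E)\nabla v\big)=F\quad\text{in }B_R,\qquad F\in L_\infty(B_R),\quad R\le1.\tag{2.4}
$$
For any solution $v\in H^1(B_R)$ of (2.4) we set
$$
m(r):=\langle\nabla v\rangle_{B_r},\qquad\Phi(r):=\|\nabla v-m(r)\|_r,\qquad N:=\|\nabla v\|_R+\|F\|_{L_\infty},
$$
$$
\mu(r):=\|E\|_r,\qquad\tau(r):=\int_r^R\mu(\rho)\frac{d\rho}\rho .
$$
The first lemma is a version of Campanato's iteration that records the growth of the gradient.

**Lemma 2.2.** There are $\delta_n\in(0,1)$ and $C$, depending only on $n$, such that $|E|\le\delta_n$ implies, for $0<r\le R$,
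$$
\|\nabla v\|_r\le CNe^{C\tau(r)},\tag{2.5}
$$
$$
\Phi(r)\le CNe^{C\tau(r)}\Big((r/R)^{1/2}+\int_r^R(r/\rho)^{1/2}\mu(\rho)\frac{d\rho}\rho\Big).\tag{2.6}
$$
Moreover,
$$
|m(r)-m(r')|\le C\int_r^{2r'}\Phi(\rho)\frac{d\rho}\rho\qquad(r\le r'\le R/2).\tag{2.7}
$$

*Proof.* Let $U$ be harmonic in $B_r$ with $U-v\in H_0^1(B_r)$. The energy estimate gives
$$
\|\nabla(v-U)\|_r\le\delta_n\Phi(r)+\mu(r)|m(r)|+CrN .
$$
For $\vartheta\le1/2$ we also have $\|\nabla U-\nabla U(0)\|_{\vartheta r}\le C\vartheta\|\nabla U-m(r)\|_r\le C\vartheta\Phi(r)$. Choosing first $\vartheta$ and then $\delta_n$ small yields
$$
\Phi(\vartheta r)\le\vartheta^{1/2}\Phi(r)+C\big(\mu(r)|m(r)|+rN\big).\tag{2.8}
$$
Furthermore $|m(\vartheta r)-m(r)|\le\vartheta^{-n/2}\Phi(r)$. Thus $\Psi:=|m|+\vartheta^{-n/2}(1-\vartheta^{1/2})^{-1}\Phi$ satisfies
$$
\Psi(\vartheta r)\le(1+C\mu(r))\Psi(r)+CrN .
$$
Iterate along $\rho_j=\vartheta^jR$, using $\mu(\rho_0)\le1$ and $\mu(\rho_j)\le C\int_{\rho_j}^{\rho_{j-1}}\mu\,d\rho/\rho$ for $j\ge1$. This proves (2.5) at the radii $\rho_j$. Inserting (2.5) into (2.8) and iterating proves (2.6) at these radii. Intermediate radii only change $C$.

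For $r\le r'\le2r$ we have $|m(r)-m(r')|\le C\Phi(r')\le C\int_{r'}^{2r'}\Phi\,d\rho/\rho$. Summing over dyadic steps gives (2.7). ∎

The second lemma is an exact integral form of the dynamical system of [10]. With $\theta=x/|x|$, put
$$
\tilde m(r):=\big\langle(I+\tfrac1nE)\nabla v\big\rangle_{B_r},\qquad\Gamma(x):=\frac{n\,\theta\otimes\theta-I}{|\partial B_1|\,|x|^n}.
$$

**Lemma 2.3.** For $0<r<r'\le R$,
$$
\Big|\tilde m(r)-\tilde m(r')-\int_{B_{r'}\setminus B_r}\Gamma E\nabla v\,dx\Big|\le r'N .
$$

*Proof.* The divergence theorem gives $rm(r)=n\langle v\theta\rangle_{\partial B_r}$. Hence $m+rm'=n\langle(\theta\otimes\theta)\nabla v\rangle_{\partial B_r}$ for almost every $r$.

Test (2.4) with $x_i\chi(|x|)$, where $\chi$ approximates the indicator of $[0,r]$. For almost every $r$ this yields
$$
\langle(I+E)\nabla v\rangle_{B_r}-n\langle(\theta\otimes\theta)(I+E)\nabla v\rangle_{\partial B_r}=\langle Fx\rangle_{B_r}.
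$$
We also have $\frac rn\frac d{dr}\langle E\nabla v\rangle_{B_r}=\langle E\nabla v\rangle_{\partial B_r}-\langle E\nabla v\rangle_{B_r}$. The three identities combine to
$$
r\tilde m'(r)=\langle(I-n\,\theta\otimes\theta)E\nabla v\rangle_{\partial B_r}-\langle Fx\rangle_{B_r}.
$$
Since $\tilde m$ is locally absolutely continuous, integration against $dr/r$ proves the claim. ∎

## 3 Existence and non-existence of the topological derivative

For $q\in M\setminus\overline\Omega$ define
$$
c(q):=\big([\gamma]u_0(q)-[f]\big)p_0(q),\qquad
\mathcal F_q(\xi,\zeta):=c(q)+\mathcal Q\big(\xi,\zeta+\kappa\nabla^Mu_d(q)\big).
$$
After the adjoint corrector is eliminated by means of (2.3), the formula of [6] reads
$$
d\mathcal J(\Omega)(q)=\mathcal F_q\big(\nabla^Mu_0(q),\nabla^M\hat p(q)\big).\tag{3.1}
$$

**Theorem 3.1.** For arbitrary data and inclusions the following hold.

(a) On every $C^1$ hypersurface, (3.1) holds at almost every $q\in M\setminus\overline\Omega$.

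(b) If $M$ is of class $C^{1,\sigma}$ and (1.2) holds, then $u_0,p_0\in C^1(M\setminus\overline\Omega)$ and (3.1) holds at every $q\in M\setminus\overline\Omega$.

Part (a) is the surface version of [16, Thm. 2.13]. Our main theorem shows that (1.2) cannot be weakened, and that the null set in (a) can have full dimension.

**Theorem 3.2.** Let $\sigma$ be a modulus for which (1.2) fails. Let $M_0$ be smooth, let $\Omega\subset M_0$ be open, and let $q_0\in M_0\setminus\overline\Omega$. For small $\delta>0$ there are a $C^{1,\sigma}$ hypersurface $M_\delta$ and a compact set $\Sigma_\delta\subset M_\delta\setminus\overline\Omega$ containing $q_0$. Both are independent of the data and of the inclusions, and they have the following properties.

(a) $M_\delta$ arises by changing the height function of $M_0$ at $q_0$ inside $B_{4\delta^2}$. The change tends to zero in $C^{1,\sigma}$ as $\delta\to0$. The surface is smooth outside $\Sigma_\delta$, its tangent plane on $\Sigma_\delta$ is $T_{q_0}M_0$, and $\dim_H\Sigma_\delta=d-1$.

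(b) For all data and all $q\in\Sigma_\delta$ there are $a(q),b(q)\in\mathbf R^n$ such that, for all inclusions,
$$
\mathcal F_q\big(Ta(q),Tb(q)\big)\in\mathcal D(q)\qquad\text{for every }T\in G_n.\tag{3.2}
$$
Each of these numbers is also the limit of $d\mathcal J(\Omega)(q_j)$ along points $q_j\to q$ near which $M_\delta$ is flat.

(c) For fixed data, $(a(q),b(q),c(q))\to(a_0,b_0,c_0)$ as $\delta\to0$, uniformly in $q\in\Sigma_\delta$. Here $a_0=\nabla^Mu_0(q_0)$, $b_0=\nabla^M\hat p(q_0)$ and $c_0=c(q_0)$ are computed on $M_0$.

**Corollary 3.3.** In Theorem 3.2 fix the data, with $\beta_1\ne\beta_2$, and the shape $\omega$. For small $\delta$ and every $q\in\Sigma_\delta$:

(a) If $d\ge4$ and $a_0,b_0$ are linearly independent, then $\mathcal D(q)=[-\infty,\infty]$.

(b) If $\mathcal Q(a_0,b_0)>0$, then $\mathcal D(q)\supset[c(q),\infty]$. If $\mathcal Q(a_0,b_0)<0$, then $\mathcal D(q)\supset[-\infty,c(q)]$.

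Section 4.1 shows that these non-degeneracy conditions can be met on every smooth $M_0$. Section 3.6 shows that the distinction between $d=3$ and $d\ge4$ cannot be removed.

### 3.1 Variation of the state

We adapt the rescaling argument of [6, 16] to gradients that converge only along a sequence of scales, possibly after normalisation.

**Lemma 3.4.** Let $q\in M\setminus\overline\Omega$, $\varepsilon_j\to0$ and $N_j\ge1$. Suppose that, in the tangent chart,
$$
N_j^{-1}(\nabla u_0)(\varepsilon_j\,\cdot)\to\xi,\qquad N_j^{-1}(\nabla p_0)(\varepsilon_j\,\cdot)\to\zeta\qquad\text{in }L_2(B_\Lambda),
$$
with constant vectors $\xi,\zeta$. Then $N_j^{-2}\big(D_{\varepsilon_j}(q)-c(q)\big)\to\mathcal Q(\xi,\zeta)$.

*Proof.* Write $\varepsilon=\varepsilon_j$. Let $u_\varepsilon$ and $\mathfrak a_\varepsilon$ be the state and the bilinear form for $\Omega_\varepsilon=\Omega\cup\omega_\varepsilon$. The function $W_j=(u_\varepsilon-u_0)/(N_j\varepsilon^{n/2})$ satisfies
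$$
\mathfrak a_\varepsilon(W_j,v)=-\frac1{N_j\varepsilon^{n/2}}\int_{\omega_\varepsilon}[\beta]\nabla^Mu_0\cdot\nabla^Mv+([\gamma]u_0-[f])v\,dx.\tag{3.3}
$$
The right-hand side is bounded by $C\|v\|_{H^1(\omega_\varepsilon)}$. Hence $W_j$ is bounded in $H^1(M)$, and $|\mathfrak a_0(W_j,v)|\le C\|v\|_{H^1(\omega_\varepsilon)}\to0$ for fixed $v$. Thus $W_j\rightharpoonup0$ in $H^1(M)$, and $W_j\to0$ in $L_2(M)$.

Put $K_j(y)=\varepsilon^{n/2-1}W_j(\varepsilon y)$ on $B_{R/\varepsilon}$. The gradients $\nabla K_j$, extended by zero, are bounded in $L_2(\mathbf R^n)$. Test (3.3) with $\varepsilon^{1-n/2}\varphi(\cdot/\varepsilon)$, where $\varphi\in C_c^\infty(\mathbf R^n)$. Since $E(\varepsilon\,\cdot)\to0$ locally uniformly, every weak limit is the gradient of a solution of (2.3). Hence $\nabla K_j\rightharpoonup\nabla K_\xi$.

Testing with $W_j$ now gives
$$
\int_M\beta_{\Omega_\varepsilon}|\nabla^MW_j|^2\to-[\beta]\int_\omega\xi\cdot\nabla K_\xi=\int_{\mathbf R^n}\beta_\omega|\nabla K_\xi|^2 .
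$$
By weak lower semicontinuity, the lower limits of $\int|\nabla^MW_j|^2$ over $\Omega_\varepsilon$ and over its complement are at least $\int_\omega|\nabla K_\xi|^2$ and $\int_{\mathbf R^n\setminus\omega}|\nabla K_\xi|^2$, respectively. Both must therefore converge to these values. In particular, $\int_M|\nabla^MW_j|^2\to\int_{\mathbf R^n}|\nabla K_\xi|^2$.

Finally, expanding the cost and using the adjoint equation and both state equations gives
$$
\begin{aligned}
\mathcal J(\Omega_\varepsilon)-\mathcal J(\Omega)={}&\int_{\omega_\varepsilon}[\beta]\nabla^Mu_\varepsilon\cdot\nabla^Mp_0+([\gamma]u_\varepsilon-[f])p_0\,dx\\
&+N_j^2\varepsilon^n\int_M\alpha_1W_j^2+\alpha_2|\nabla^MW_j|^2\,dx .
\end{aligned}
$$
Insert $u_\varepsilon=u_0+N_j\varepsilon^{n/2}W_j$, subtract $c(q)|\omega_\varepsilon|$ and divide by $N_j^2|\omega_\varepsilon|$. The claim follows from the convergences above, the continuity of $u_0$ and $p_0$, and $\varepsilon^{-n}|\omega_\varepsilon|\to|\omega|$. ∎

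*Proof of Theorem 3.1.* By (2.2), Lemma 3.4 applies with $N_j=1$ at every common $L_2$-Lebesgue point of $\nabla^Mu_0$ and $\nabla^Mp_0$. This proves (a).

For (b), let $q$ range over a compact subset of $M\setminus\overline\Omega$, and let $v$ be $u_0$ or $\hat p$. In the tangent chart at $q$ we have $|\nabla h(x)|\le C\sigma(|x|)$, so $\mu(r)\le C\sigma(r)^2$ by (2.1). The radius $R$ and the bound on $N$ can be chosen uniformly in $q$.

By (1.2), $\tau$ is bounded. Hence (2.6) gives
$$
\Phi(r)\le Cr^{1/2}+C\int_r^R(r/\rho)^{1/2}\sigma(\rho)^2\frac{d\rho}\rho .
$$
The right-hand side tends to zero, and by Fubini's theorem it is integrable against $dr/r$. By (2.7), $m(r)$ has a limit $\xi(q)$, and $\|\nabla v-\xi(q)\|_r\to0$ uniformly in $q$.

By (2.2), all these points are $L_2$-Lebesgue points of $\nabla^Mv$ with a uniform rate. Comparing two nearby points on a common ball shows that $\nabla^Mv$ is continuous. Thus $u_0$ and $p_0=\hat p+\kappa u_d$ are $C^1$, and Lemma 3.4 gives (3.1). ∎

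### 3.2 Variation of the gradient across a wrinkle

For $\phi\in C_c^\infty(B_1\setminus\{0\})$ define
$$
\mathcal X(\phi):=\int_{\mathbf R^n}\Gamma(x)H(\nabla\phi(x))\,dx .
$$
In view of Lemma 2.3, this matrix measures the leading order change of the mean gradient across a shallow wrinkle with profile $\phi$. Since $\mathcal X$ is quadratic, changing the sign of $\phi$ does not reverse its effect. Its range is nevertheless a linear space. The proof uses corrugations of the kind introduced by Nash and Kuiper [12].

**Lemma 3.5.** The range of $\mathcal X$ is $\mathfrak g_n$.

*Proof.* For $n=2$ the matrices $\Gamma$ and $H$ are symmetric and trace free. A product of two such $2\times2$ matrices is a multiple of a rotation. So the range lies in $\mathfrak g_n$ for every $n$.

We have $\mathcal X(s\ell\phi(\cdot/\ell))=s^2\mathcal X(\phi)$, and $\mathcal X$ is additive on functions with disjoint supports. Two supports can be separated by a dilation, so the range is a convex cone. Let $\mathcal C$ be its closure.

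Take $\phi=j^{-1}\chi(x)\sin(jg\cdot x)$ and let $j\to\infty$. Then let $\chi^2$ concentrate at a point with direction $\theta$. This shows that $\mathcal C$ contains
$$
Y(\theta,g):=(n\,\theta\otimes\theta-I)H(g)=\tfrac12|g|^2(n\,\theta\otimes\theta-I)-n(\theta\cdot g)\,\theta\otimes g+g\otimes g
$$
for all unit vectors $\theta$ and all $g$. We use this in three steps.

1. We have $\sum_iY(e_i,e_i)=-(n-1)I$ and $\sum_{i\ne j}Y(e_i,e_j)=(n-1)I$. Hence $\pm I\in\mathcal C$.
2. Let $n\ge3$. From $Y(\theta,\theta)=-\frac12I-\frac{n-2}2\theta\otimes\theta$ we get $-\theta\otimes\theta\in\mathcal C$. Completing $\theta$ to an orthonormal basis gives $\theta\otimes\theta=I-\sum_{i\ge2}\theta_i\otimes\theta_i\in\mathcal C$. Together with step 1, this shows that $\mathcal C$ contains all symmetric elements of $\mathfrak g_n$, for every $n\ge2$.
3. For orthonormal $\theta,\theta'$, the skew part of $Y(\theta,\theta\pm\theta')$ is $\mp\frac n2(\theta\otimes\theta'-\theta'\otimes\theta)$. Its symmetric part can be subtracted within $\mathcal C$. So $\mathcal C$ contains all skew matrices.

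Thus $\mathcal C=\mathfrak g_n$. A dense convex subset of a finite-dimensional vector space is the whole space. ∎

Let $\mathcal B$ consist of $0$, a basis of $\mathfrak g_n$, and the negatives of the basis elements. For $X\in\mathcal B$ fix a profile $\phi_X$ with $\mathcal X(\phi_X)=X$, taking the zero profile for $X=0$. These finitely many profiles are supported in a common annulus $\{\varrho<|x|<1\}$ with $\varrho>0$.

### 3.3 Construction of the surface

Assume that (1.2) fails. Let $h_0$ be the height function of $M_0$ at $q_0=0$. Fix $R$ so small that its graph over $\overline B_{3R}$ misses $\overline\Omega$ and its coefficient satisfies $|E|\le\delta_n/2$ there. Throughout, $\delta$ is sufficiently small. In Sections 3.3 and 3.4, constants depend only on $n$, $h_0$, $R$ and the profiles.

**Scales and slopes.** Starting from $t_0=0$ and $\ell_0=\delta^2$, define
$$
\eta_k=\delta e^{-t_k^2},\qquad s_k=\min\{\eta_k,\delta\sigma(\ell_k)\},\qquad t_{k+1}=t_k+s_k^2,\qquad\ell_{k+1}=e^{-1/\eta_k}\ell_k.\tag{3.4}
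$$
Wrinkles of generation $k$ will have size $\ell_k$ and slope of order $s_k$. The number $\eta_k$ controls the relative error in one generation. Its Gaussian decay in $t_k$ will outweigh the exponential growth in Lemma 2.2.

The sequences $\eta_k$, $s_k$ and $\ell_k$ are non-increasing, and $\ell_k,s_k\to0$. Since $t_{k+1}^2-t_k^2\le(2t_k+1)\eta_k^2\le2\delta^2$, we have $\eta_{k+1}\ge\eta_k/2$. Moreover,
$$
t_k\to\infty.\tag{3.5}
$$
Otherwise $\eta_k\ge\eta_*>0$, and $s_k=\delta\sigma(\ell_k)$ for large $k$. For such $k$ we would have $\int_{\ell_{k+1}}^{\ell_k}\sigma^2\,dr/r\le s_k^2/(\delta^2\eta_*)$, and summation would give (1.2).

**Centres.** Put $\lambda_k=\ell_{k+1}/\eta_k^2$ and
$$
Z_0=\{0\},\qquad Z_{k+1}=Z_k+(\lambda_k\mathbf Z^n\cap B_{\eta_k\ell_k}),\qquad
\Sigma_\delta=\bigcap_k\bigcup_{z\in Z_k}\overline B_{\ell_k}(z).
$$
We call $B_{\ell_k}(z)$, $z\in Z_k$, the balls of generation $k$. For small $\delta$ we have $\lambda_k\le\eta_k^2\ell_k$. The closed children of $B_{\ell_k}(z)$ lie in $B_{2\eta_k\ell_k}(z)$. By induction, distinct points of $Z_{k+1}$ are at least $\lambda_k\ge\delta^{-2}\ell_{k+1}$ apart.

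**The height function.** Let $\chi\in C_c^\infty(B_4)$ equal $1$ on $B_3$. For any sequence $(X_k)$ in $\mathcal B$ set
$$
h(x)=\big(1-\chi(x/\ell_0)\big)h_0(x)+\sum_{k\ge0}\sum_{z\in Z_k}s_k\ell_k\,\phi_{X_k}\Big(\frac{x-z}{\ell_k}\Big).\tag{3.6}
$$
Let $M_\delta$ be obtained from $M_0$ by replacing $h_0$ with $h$.

**Lemma 3.6.** For every sequence $(X_k)$, Theorem 3.2(a) holds.

*Proof.* The summands in (3.6) have pairwise disjoint supports, all of which miss $\Sigma_\delta$. Since $s_k\to0$, the series converges in $C^1$. It is locally finite outside $\Sigma_\delta$. On $\Sigma_\delta$ both $h$ and $\nabla h$ vanish.

By concavity of $\sigma$, the gradient of one wrinkle varies over a distance $r$ by at most
$$
Cs_k\min\{1,r/\ell_k\}\le C\delta\sigma(r).
$$
At most two wrinkles contribute at a given pair of points, so the same bound holds for the series.

The gradient of $\chi(\cdot/\ell_0)h_0$ varies by at most $C\min\{r,\ell_0\}\le C\ell_0\sigma(r)/\sigma(\ell_0)$. The monotone ratio $\sigma(\ell)/\ell$ tends to infinity as $\ell\to0$, because (1.2) would hold if it were bounded. Hence $h-h_0\to0$ in $C^{1,\sigma}$.

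It remains to compute the dimension. A ball of generation $k$ has at least $(\eta_k^4\ell_k/\ell_{k+1})^n$ children. Define a probability measure on $\Sigma_\delta$ by dividing mass equally among children. For $\ell_{k+1}\le r\le\ell_k$, a ball of radius $r$ meets at most $C(r/\ell_{k+1})^n$ balls of generation $k+1$. Its mass is therefore at most
$$
C(r/\ell_0)^n\prod_{i\le k}\eta_i^{-4n}.
$$
Since $\eta_i\to0$ and $\eta_k\ge\eta_{k-1}/2$,
$$
\sum_{i\le k}\log\frac1{\eta_i}=o\Big(\sum_{i<k}\frac1{\eta_i}\Big)=o\Big(\log\frac1{\ell_k}\Big).
$$
So the mass is at most $r^{n-o(1)}$ as $r\to0$. The mass distribution principle gives $\dim_H\Sigma_\delta=n$. ∎

### 3.4 Gradients at the exceptional points

Define $T_0=I$ and $T_{k+1}=e^{s_k^2X_k}T_k$. Then $T_k\in G_n$ and $|T_k^{-1}|\le e^{Ct_k}$.

Fix $q\in\Sigma_\delta$. A translation turns our chart into the tangent chart at $q$. From now on, $m$, $\tilde m$, $\Phi$, $\mu$, $\tau$ and $\|\cdot\|_r$ refer to balls centred at $q$. Put $r_k=2\ell_k$.

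**Lemma 3.7.** Let $(X_k)$ be any sequence in $\mathcal B$, and let $v$ solve (2.4) in $B_R(q)$ with the coefficient generated by (3.6). There is a vector $L_qv$ such that
$$
T_k^{-1}m(r_k)\to L_qv,\qquad\Phi(r_k)\to0\qquad(k\to\infty),\tag{3.7}
$$
and
$$
|L_qv-m(\rho)|\le CN(\delta+\rho^{1/2})\qquad(r_0\le\rho\le R/2).\tag{3.8}
$$

*Proof.* **Step 1: the coefficient near $q$.** Let $z_k\in Z_k$ be the centre of the ball of generation $k$ containing $q$. Then $|q-z_k|\le2\eta_k\ell_k$. In $B_{r_k}(q)$ we have $|E|\le Cs_k^2$, and $E$ vanishes there outside three sets:

- the support $U_k$ of the generation $k$ wrinkle centred at $z_k$, which lies in $B_{r_k}(q)\setminus B_{\varrho\ell_k/2}(q)$;
- the child $B_{\ell_{k+1}}(z_{k+1})$, which lies in $B_{r_{k+1}}(q)$;
- the union $V_k$ of the other children of $B_{\ell_k}(z_k)$.

The set $V_k$ misses $B_{\lambda_k/2}(q)$. Counting lattice points therefore gives
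$$
|V_k\cap B_r(q)|\le C\eta_k^{2n}r^n\qquad\text{for all }r>0.\tag{3.9}
$$
For $r_{k+1}\le r\le r_k$ it follows that
$$
\mu(r)\le Cs_k^2\big(\mathbf 1_{\{r\ge\varrho\ell_k/2\}}+(\ell_{k+1}/r)^{n/2}+\eta_k^n\big).
$$
Since $\log(r_k/r_{k+1})=1/\eta_k$, we obtain $\int_{r_{k+1}}^{r_k}\mu\,dr/r\le Cs_k^2$. For $r\ge r_0$ we have $\mu(r)\le C(r^2+\delta^2)\le Cr$. In particular, $\tau(r_k)\le C(1+t_k)$.

**Step 2: a priori bounds.** By (2.5),
$$
\|\nabla v\|_r\le CNe^{Ct_k}\qquad(r_{k+1}\le r\le r_k).\tag{3.10}
$$
Next use (2.6) together with $r_{j+1}\le r_j/16$ and $s_j^2\le\eta_j\le2^{k-j}\eta_k$ for $j\le k$. This gives
$$
\Phi(r_k)\le CNe^{Ct_k}\Big(r_k^{1/2}+\sum_{j<k}(r_k/r_{j+1})^{1/2}s_j^2\Big)\le CNe^{Ct_k}\eta_k.\tag{3.11}
$$
Write $\tilde m_k=\tilde m(r_k)$. From $|E|\le Cs_k^2$ and (3.10) we also get
$$
|\tilde m_k-m(r_k)|\le CNe^{Ct_k}\eta_k.\tag{3.12}
$$

**Step 3: one generation.** By Lemma 2.3 and Step 1,
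$$
\tilde m_{k+1}-\tilde m_k=\int_{U_k\cup V_k}\Gamma(x-q)E\nabla v\,dx+O(Nr_k).
$$
Split $B_{r_k}(q)\setminus B_{r_{k+1}}(q)$ into at most $C/\eta_k$ dyadic shells. By (3.9), (3.10) and the Cauchy–Schwarz inequality, the part of $V_k$ in one shell contributes at most $CNe^{Ct_k}s_k^2\eta_k^n$. As $n\ge2$, the whole of $V_k$ contributes at most $CNe^{Ct_k}s_k^2\eta_k$.

On $U_k$ we have
$$
|\Gamma(x-q)|\le C\ell_k^{-n},\qquad|\Gamma(x-q)-\Gamma(x-z_k)|\le C\eta_k\ell_k^{-n},
$$
and, by (2.1),
$$
E(x)=s_k^2H\Big(\nabla\phi_{X_k}\Big(\frac{x-z_k}{\ell_k}\Big)\Big)+O(s_k^4).
$$
Hence $\int_{U_k}\Gamma(x-q)E\,dx=s_k^2X_k+O(s_k^2\eta_k)$. By (3.11) and (3.12), replacing $\nabla v$ by $\tilde m_k$ on $U_k$ causes an error of at most $CNe^{Ct_k}s_k^2\eta_k$. Since $e^{s_k^2X_k}=I+s_k^2X_k+O(s_k^4)$, we conclude that
$$
|\tilde m_{k+1}-e^{s_k^2X_k}\tilde m_k|\le CNe^{Ct_k}(s_k^2\eta_k+r_k).
$$

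**Step 4: summation.** Multiply by $T_{k+1}^{-1}$ and use (3.4), $t_k\le k\delta^2$ and $r_k\le2\delta^2e^{-k/\delta}$. Then
$$
\sum_k|T_{k+1}^{-1}\tilde m_{k+1}-T_k^{-1}\tilde m_k|
\le CN\delta\sum_k(t_{k+1}-t_k)e^{Ct_k-t_k^2}+CN\delta^2\sum_ke^{Ck\delta^2-k/\delta}\le CN\delta .
$$
For the last inequality, group the $t_k$ into unit intervals. Thus $T_k^{-1}\tilde m_k$ converges to a vector $L_qv$ with $|L_qv-\tilde m_0|\le CN\delta$.

By (3.5), $e^{Ct_k}\eta_k\to0$ for every $C$. So (3.11) and (3.12) give (3.7).

Finally, (2.6) gives $\Phi(r)\le CNr^{1/2}$ for $r\ge r_0$. By (2.7), $|m(r_0)-m(\rho)|\le CN\rho^{1/2}$. Together with (3.12) for $k=0$, this proves (3.8). ∎

### 3.5 Cluster values of the difference quotient

*Proof of Theorem 3.2.* We first choose $(X_k)$ so that every $T\in G_n$ is a cluster point of $(T_k)$. The numbers $s_k$ do not depend on this choice.

Suppose $T_k$ has been defined, and let a target $T$ and a tolerance be given. Since $G_n$ is connected, $TT_k^{-1}$ is a finite product of factors $e^{tX}$ with $t>0$ and $X\in\mathcal B$. Use $X_j=0$ until $s_j$ is as small as we wish. Then approximate each factor in turn by keeping $X_j=X$ on a block of indices with $\sum s_j^2$ close to $t$. This is possible because $s_j\to0$ and $\sum s_j^2=\infty$. After finitely many steps we are within the tolerance of $T$.

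Repeat this with tolerances tending to zero, visiting each element of a countable dense subset of $G_n$ infinitely often. This defines $(X_k)$, and part (a) follows from Lemma 3.6.

For (b), put $a(q)=L_qu_0$ and $b(q)=L_q\hat p$. Given $T$, choose $k_j\to\infty$ with $T_{k_j}\to T$. By (3.7),
$$
(\nabla u_0)(q+r_{k_j}\,\cdot)\to Ta(q),\qquad(\nabla p_0)(q+r_{k_j}\,\cdot)\to Tb(q)+\kappa\nabla^Mu_d(q)
$$
in $L_2(B_1)$. Lemma 3.4 with $\varepsilon_j=r_{k_j}/\Lambda$ and $N_j=1$ gives (3.2).

Next let $x_k=q+\frac32\ell_ke_1$. The function $h$ vanishes on $B_{\ell_k/4}(x_k)\subset B_{r_k}(q)$. For $v=u_0$ and $v=\hat p$, the interior gradient estimate for the Poisson equation gives
$$
|\nabla v(x_k)-m(r_k)|\le C(\Phi(r_k)+Nr_k)\to0 .
$$
Formula (3.1) holds at $x_k$ by Lemma 3.4. Hence $d\mathcal J(\Omega)(x_{k_j})\to\mathcal F_q(Ta(q),Tb(q))$.

For (c), identify $M_\delta$ with $M_0$ by vertical projection in the chart. As $\delta\to0$, the metrics converge uniformly and the restrictions of $u_d$ converge in $C^1$. Hence $u_0$ and $\hat p$ converge in $H^1$ to their counterparts on $M_0$. The local bounds of Section 2.2 are uniform in $\delta$. So $N$ stays bounded and $c(q)\to c_0$ uniformly.

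In (3.8), let first $\delta\to0$ and then $\rho\to0$. The limit functions on $M_0$ are $C^1$ near $q_0$ by Theorem 3.1. Thus $a(q)\to a_0$ and $b(q)\to b_0$ uniformly. ∎

*Proof of Corollary 3.3.* By Theorem 3.2(c), the hypotheses on $a_0,b_0$ pass to $a=a(q)$ and $b=b(q)$ for small $\delta$.

For $n\ge3$, the pairs $(Ta,Tb)$ run through all linearly independent pairs, and these are dense. The function $\mathcal F_q$ is continuous, and it maps onto $\mathbf R$ because $P$ is invertible. Since $\mathcal D(q)$ is closed, (a) follows.

For (b), take $T=\lambda I$ with $0<\lambda<\infty$ and use
$$
\mathcal F_q(\lambda a,\lambda b)=c(q)+\lambda\kappa\,Pa\cdot\nabla^Mu_d(q)+\lambda^2\mathcal Q(a,b).\qquad∎
$$

### 3.6 Explicit determination of the cluster set for $d=3$

On any two-dimensional $C^1$ surface, the gradients of the state and the adjoint state are distorted by a common rotation and dilation. So the group $G_2$ is not an artefact of our construction.

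**Theorem 3.8.** Let $d=3$ and $\alpha_2=0$.

(a) Let $M$ be any $C^1$ surface and $q\in M\setminus\overline\Omega$. There are $S_\varepsilon\in G_2$, depending only on $M$ and $q$, and vectors $a_*,b_*$ such that
$$
D_\varepsilon(q)=c(q)+PS_\varepsilon a_*\cdot S_\varepsilon b_*+o(1+|S_\varepsilon|^2).
$$

(b) Let $M=M_\delta$, $q\in\Sigma_\delta$ and $\beta_1\ne\beta_2$. Suppose that $a(q)$ and $b(q)$ are non-zero and enclose the angle $\psi$. If $\pi_1,\pi_2$ are the eigenvalues of $P$, then
$$
\mathcal D(q)=\begin{cases}
[c(q),\infty]&\text{if }(\pi_1+\pi_2)\cos\psi>|\pi_1-\pi_2|,\\
[-\infty,c(q)]&\text{if }(\pi_1+\pi_2)\cos\psi<-|\pi_1-\pi_2|,\\
[-\infty,\infty]&\text{if }|(\pi_1+\pi_2)\cos\psi|<|\pi_1-\pi_2|.
\end{cases}
$$
In particular, for a disc and $a(q)\cdot b(q)\ne0$ the cluster set is a half-line.

*Proof.* We use three standard facts on the Beltrami equation $\bar\partial w=\mathfrak m\,\partial w$ with $\|\mathfrak m\|_\infty\le k<1$; see [1, 4].

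1. It has a quasiconformal solution $w:\mathbf C\to\mathbf C$ with $w(0)=0$.
2. If $k$ is small enough, then $w,w^{-1}\in W^{1,16}_{\rm loc}$.
3. If a sequence of quasiconformal solutions fixes $0$ and $1$, has a common bound $k$, and has coefficients tending to zero almost everywhere, then it converges locally uniformly to the identity.

(a) Let $\mathfrak m$ be the Beltrami coefficient of the metric $I+\nabla h\otimes\nabla h$ on a small disc, extended by zero. It is small, and $\mathfrak m(x)\to0$ as $x\to0$. The map $w$ provides isothermal coordinates.

If $v$ solves (2.4), then $V=v\circ w^{-1}$ satisfies $-\Delta V=(F\circ w^{-1})\det Dw^{-1}\in L_8$ near $0$. Hence $V\in C^{1,3/4}$ there, and $\nabla v=Dw^\top(\nabla V\circ w)$.

By fact 3, $w_\varepsilon(y):=w(\varepsilon y)/w(\varepsilon)$ tends to $y$ locally uniformly. Its components solve $\operatorname{div}((I+E(\varepsilon y))\nabla\,\cdot)=0$, so Caccioppoli's inequality for $w_\varepsilon-y$ gives $Dw_\varepsilon\to I$ in $L_{2,\rm loc}$. Let $S_\varepsilon^\top$ be the real matrix of multiplication by $w(\varepsilon)/\varepsilon$. Then
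$$
(\nabla v)(\varepsilon\,\cdot)=S_\varepsilon\nabla V(0)+o(|S_\varepsilon|)\qquad\text{in }L_{2,\rm loc}.\tag{3.13}
$$
Let $a_*$ and $b_*$ be the vectors $\nabla V(0)$ for $v=u_0$ and $v=p_0$. Every null sequence has a subsequence along which $S_\varepsilon/(1+|S_\varepsilon|)$ converges. Lemma 3.4 with $N_j=1+|S_{\varepsilon_j}|$ proves (a).

(b) We have $|w(x)|\le C|x|^{7/8}$ and $\|Dw\|_r\le Cr^{-1/8}$. If $a_*=0$, it follows that $\|\nabla u_0\|_r\le Cr^{21/32-1/8}\to0$. On the other hand, along $\varepsilon=r_{k_j}$ with $T_{k_j}\to I$, the means of $\nabla u_0$ tend to $a(q)\ne0$. Hence $a_*\ne0$.

By (3.13), $|S_\varepsilon|\to|a(q)|/|a_*|$ along this sequence. Passing to a subsequence gives $(a(q),b(q))=(Sa_*,Sb_*)$ for some $S\in G_2$. So $a_*$ and $b_*$ are non-zero and also enclose the angle $\psi$.

For unit vectors $a,b$ enclosing this angle, the values of $2POa\cdot Ob$, $O\in SO(2)$, fill the interval with centre $(\pi_1+\pi_2)\cos\psi$ and radius $|\pi_1-\pi_2|$. Therefore (3.2) gives "$\supset$" in all three cases.

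In the first case, $PS_\varepsilon a_*\cdot S_\varepsilon b_*$ is at least a positive multiple of $|S_\varepsilon|^2$. Part (a) then gives $\liminf D_\varepsilon(q)\ge c(q)$. The second case is symmetric. ∎

## 4 Examples

### 4.1 Non-degenerate data and the sphere

Let $M_0$ be smooth, let $\Omega$ be non-empty and not dense, and assume
$$
\alpha_1>0=\alpha_2,\qquad\beta_1\ne\beta_2,\qquad f_1/\gamma_1\ne f_2/\gamma_2.\tag{4.1}
$$
The function $u_0-f_2/\gamma_2$ solves (1.1) with source $(f_1-\gamma_1f_2/\gamma_2)\chi_\Omega$. By the strong maximum principle it has no zeros. Hence $\Delta_Mu_0$ vanishes nowhere in $M_0\setminus\overline\Omega$, and $\nabla^Mu_0\ne0$ on a dense open subset of that set. Choose $q_0$ in this subset.

For $\varphi\in C_c^\infty(M_0\setminus\overline\Omega)$, add a smooth extension of $(-\beta_2\Delta_M\varphi+\gamma_2\varphi)/(2\alpha_1)$ to $u_d$. This replaces $p_0$ by $p_0+\varphi$ and leaves $u_0$ unchanged. So $p_0(q_0)$ and $b_0$ can be prescribed freely with a smooth target. In particular, the conditions on $a_0,b_0$ in Corollary 3.3 hold after an arbitrarily small change of $u_d$. With Theorem 3.1 we obtain the following.

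**Corollary 4.1.** Let $d\ge3$ and let $\sigma$ be a modulus. The topological derivative exists at every point of $M\setminus\overline\Omega$, for all $C^{1,\sigma}$ hypersurfaces, designs and data, if and only if (1.2) holds.

For a concrete example, take the unit sphere in $\mathbf R^3$, circular inclusions, and the parameters of the experiment in [6]:
$$
\beta_1=10^4,\quad\beta_2=10^{-3},\quad\gamma_1=\gamma_2=1,\quad f_1=10^3,\quad f_2=0,\quad\alpha_1=1,\quad\alpha_2=0 .
$$
Choose the target so that $p_0(q_0)=-1$ and $b_0=-ta_0$ with small $t>0$. Then $c_0=10^3$ and $d\mathcal J(\Omega)(q_0)>0$. On the sphere, every sufficiently small disc at $q_0$ therefore raises the cost.

Now let $\sigma(r)=(\log1/r)^{-1/2}$ near zero. For small $\delta$, Theorem 3.8 gives $\mathcal D(q)=[-\infty,c(q)]$ with $c(q)>0$ at every point of the two-dimensional set $\Sigma_\delta$. At each such point, some arbitrarily small discs raise the cost. Others lower it by an arbitrarily large multiple of their area.

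### 4.2 Instability among smooth surfaces

The construction also gives a lower bound within the smooth setting of [6].

**Corollary 4.2.** In the setting of Theorem 3.2, fix the data and $T\in G_n$. There are smooth hypersurfaces through $q_0$, converging to $M_0$ in $C^{1,\sigma}$, whose topological derivatives at $q_0$ converge to $\mathcal F_{q_0}(Ta_0,Tb_0)$.

*Proof.* As in Section 3.5, choose $X_0,\dots,X_{k-1}$ with $|T_k-T|<\delta$. Set $X_j=0$ for $j\ge k$. Then (3.6) is a finite sum and $M_\delta$ is smooth. By (3.7), $\nabla v(q_0)=T_kL_{q_0}v$ for $v=u_0$ and $v=\hat p$. The proof of Theorem 3.2(c) is uniform in $(X_j)$, so the claim follows from (3.1) as $\delta\to0$. ∎

Thus, if $\mathcal Q(a_0,b_0)\ne0$, the derivative at $q_0$ is unbounded over the smooth surfaces in every $C^{1,\sigma}$ neighbourhood of $M_0$.

### 4.3 Typical $C^1$ surfaces

Let $M_0$ and $\Omega$ be as in Section 4.1. Consider pairs $(\iota,u_d)$, where $\iota:M_0\to\mathbf R^d$ is a $C^1$ embedding and $u_d\in C^1(\mathbf R^d)$. With $C^1$ convergence on compact sets they form a Polish space. We pose the problem on $\iota(M_0)$ with design $\iota(\Omega)$. As inclusions we take the intersections of the surface with Euclidean balls of radius $\varepsilon$.

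**Corollary 4.3.** Assume (4.1). For a residual set of pairs $(\iota,u_d)$, we have $\limsup_{\varepsilon\searrow0}|D_\varepsilon(\iota(q))|=\infty$ for a residual set of $q\in M_0\setminus\overline\Omega$. For $d\ge4$ the same holds with $\limsup D_\varepsilon=+\infty$ and $\liminf D_\varepsilon=-\infty$.

*Proof.* Fix a triple $(\iota,u_d,q)$. For small $\varepsilon$, the sphere of radius $\varepsilon$ about $\iota(q)$ meets the surface transversally, hence in a null set. When triples converge to this one, the pulled-back coefficients converge boundedly almost everywhere, and so the states converge in $H^1(M_0)$. Thus $D_\varepsilon$ is continuous at this triple.

Let $\mathcal W_j$ be the interior of the set of triples with $|D_\varepsilon|>j$ for some $\varepsilon<1/j$. By the continuity just shown, $\mathcal W_j$ contains every triple with $\limsup|D_\varepsilon|=\infty$.

Such triples are dense. Indeed, approximate $\iota$ by a smooth embedding, adjust $q$ and $u_d$ as in Section 4.1, and apply Corollary 3.3(b) with any modulus violating (1.2). Hence $\bigcap_j\mathcal W_j$ is residual.

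By the Kuratowski–Ulam theorem, a residual subset of a product of Polish spaces has residual sections over a residual set. This proves the first claim. For $d\ge4$, apply the same argument to $D_\varepsilon>j$ and to $D_\varepsilon<-j$, using Corollary 3.3(a). ∎

## Conclusion

The formula of Gangl and Sturm extends to hypersurfaces whose normal is square Dini continuous, and to no larger class defined by a concave modulus of the normal. Below this threshold it still holds almost everywhere. However, the derivative can fail to exist on a set of full dimension, and it can be unbounded on the smooth part of the surface. The distortion of gradients is conformal on two-dimensional surfaces, and it can be any orientation-preserving linear map in higher dimensions. We have not determined the cluster set in the equality cases of Theorem 3.8(b), nor the exact Hausdorff gauge of the exceptional set for a given modulus.
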